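# Flattening Flexible Loads at All Time Scales via a Temporal Majorization Order

Claude

*Autonomous unpublished manuscript*

Abstract— **Valley filling minimizes the total load profile in the majorization order. That order ignores the positions of the time slots, whereas demand charges, thermal limits, and storage depend on them. We consider interruptible loads with individual arrival times, deadlines, and maximum rates, all known in advance. Profiles are compared by the largest energy that intervals of any prescribed lengths can cover. In this order, the worst-case loss of valley filling over $T$ slots is a factor $\Theta(\log T/\log\log T)$. Our main result is that an arbitrarily small concession removes the dependence on $T$. For every small $\varepsilon>0$, one schedule, computable in polynomial time, stays below $1+\varepsilon$ times the valley-filling profile in every slot and is within a factor $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ of every feasible schedule at all time scales simultaneously. This dependence on $\varepsilon$ is optimal. These statements concern real-valued rates. For integral schedules the upper bound holds with the slotwise bound rounded up. Up to constants, the guarantee extends to all log-concave filters of the load, and to generation backed by an ideal battery when both are scaled by the factor. For unimodal filters, the best simultaneous factor is $\Theta(\log T)$.**

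## I. Introduction

An operator who controls flexible loads would like the total consumption to be flat. Mo, Chen, and Qiu [1] expressed this wish through the majorization order. For loads with a common service period, they showed that a least majorized profile exists and that a sequential valley-filling rule finds it. One schedule is then optimal for every symmetric convex cost. They closed with two directions. The first is to allow different arrival times and deadlines. The second is to find out what majorization implies when prices also depend on the loads of earlier and later slots.

The second direction changes the meaning of flatness. A demand charge is levied on an average over consecutive slots, a transformer heats up over hours, and a battery absorbs a short peak but not a long one. Each has its own time scale. Can one schedule be nearly optimal for all of them, and how much of the optimality of valley filling must be given up to obtain it?

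Earlier results on simultaneous optimality concern objectives that disregard the order of the slots. Least majorized profiles exist for arbitrary windows by the work of Veinott, Fujishige, and Tamir [2]–[4], and the feasible sets with such properties are characterized in [5]. The matrix completion approach of [1] is developed in [6] and [7]. Approximate majorization is studied in [8] and [9], and online water-filling in [10]. The largest load in an interval of each length is the arrival curve of network calculus [11]. We are not aware of an earlier horizon-independent guarantee across time scales for flexible loads.

In this paper, we treat both directions of [1] together. We refine majorization by replacing "the $m$ most loaded slots" with "the most loaded intervals of given lengths". A least element need not exist in the refined order, and valley filling can be far from least. The reason is that long loads spend their flexibility on avoiding brief spikes and then pile up elsewhere. We show that an excess of $\varepsilon$ over valley filling in each slot reduces the loss to $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ in the worst case, whatever the horizon and the number of loads. Our constants are large and have not been optimized.

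Two ingredients are borrowed. Grouping by powers of two is the standard doubling technique [12]. The division into tight and loose loads, and Lemma 5 on reducing laxities, adapt ideas from online machine minimization [13]–[15].

Section II introduces the order and two facts about intervals. Section III gives the model. Section IV contains the main theorem, the algorithm, the matching lower bound, and the consequences for prices that couple time slots. Sections V and VI give examples and conclusions.

## II. Notation and Preliminaries

A profile is a non-negative summable sequence indexed by $\mathbb Z$. Inequalities between profiles hold slot by slot. We write $x(S)=\sum_{t\in S}x_t$, $\|x\|=x(\mathbb Z)$, and $a^+=\max\{a,0\}$. An interval is a finite nonempty set of consecutive integers. The moving average of length $p$ is $(A_px)_t=(x_t+\dots+x_{t-p+1})/p$.

### A. Majorization and Time Scales

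Let $\sigma_m(x)$ be the sum of the $m$ largest entries of $x$.

*Definition 1 ([16]):* We write $x\prec_w x'$ if $\sigma_m(x)\le\sigma_m(x')$ for all $m\ge1$.

Equivalently, $\sum_t(x_t-y)^+\le\sum_t(x'_t-y)^+$ for all $y\ge0$. This implies $\sum_tf(x_t)\le\sum_tf(x'_t)$ for every convex non-decreasing $f$ with $f(0)=0$.

*Definition 2:* For a list $\lambda=(p_1,\dots,p_c)$ of positive integers, let
$$M_\lambda(x)=\max\{x(Q_1\cup\dots\cup Q_c) : Q_i\text{ is an interval of length }p_i\}.$$
We say that $x$ is *temporally majorized* by $x'$, written $x\trianglelefteq x'$, if $M_\lambda(x)\le M_\lambda(x')$ for every list $\lambda$.

Lists of ones recover $\prec_w$. A list with one entry measures the peak at one time scale, and general lists mix different scales. Each $M_\lambda$ is monotone, subadditive, positively homogeneous, and invariant under translation.

### B. Two Facts about Intervals

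The first fact is a standard covering argument.

*Lemma 1:* Let $S\subset\mathbb Z$ be finite and let $\mu$ be a positive integer. Call an interval $J$ dense if $|J|\le\mu|J\cap S|$.

(a) Every union $\Omega$ of dense intervals satisfies $|\Omega|\le2\mu|\Omega\cap S|$.

(b) The union $S^\mu$ of all dense intervals satisfies $|I\cap S^\mu|\ge\min\{|I|,\mu|I\cap S|\}$ for every interval $I$.

*Proof:* A minimal subfamily with union $\Omega$ covers each point at most twice, which gives (a). For (b), suppose $I\not\subseteq S^\mu$. Each maximal interval $J$ of $I\cap S^\mu$ has a neighboring point outside $S^\mu$. Adding this point to $J$ gives an interval that is not dense, so $\mu|J\cap S|\le|J|$. Sum over $J$ and use $S\subseteq S^\mu$. ∎

Let $\psi_o=1/p$ for $|o|<p/2$, $\psi_o=1/(2p)$ for $|o|=p/2$, and $\psi_o=0$ otherwise. The centered average $B_px=\psi*x$ is the mean of two translates of $A_px$.

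*Lemma 2:* Let $I$ be an interval with $|I|>p/2$. There is a linear map $R$ from profiles supported in $I$ to profiles supported in $I$ that preserves the sum, does not increase the maximum, and satisfies $Rx\le2B_px$.

*Proof:* Let $\pi:\mathbb Z\to I$ fold the line by repeated reflection at the two half-integers bounding $I$. Put $(Rx)_t=\sum_o\psi_ox_{\pi(t+o)}$ for $t\in I$. This is an average of entries of $x$.

The sequence $x\circ\pi$ is $2|I|$-periodic and invariant under both reflections. Convolution with the symmetric kernel $\psi$ keeps these properties and the sum over a period. Hence $\|Rx\|=\|x\|$.

The support of $\psi$ consists of at most $2|I|$ consecutive points, so each $u\in I$ equals $\pi(t+o)$ for at most two offsets $o$ in it. Both satisfy $|o|\ge|u-t|$, because $\pi$ is 1-Lipschitz and fixes $t$. Thus $(Rx)_t\le2\sum_u\psi_{u-t}x_u$. ∎

## III. Problem Formulation

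The horizon is $\mathcal T=\{1,\dots,T\}$, and the base load $d$ is a profile supported in $\mathcal T$. Each of $N$ flexible loads has a window $I_n\subseteq\mathcal T$, which is an interval, a maximum rate $\bar r_n$, and a demand $0<r_n\le\bar r_n|I_n|$. A *schedule* gives each load a profile $x_n$ supported in $I_n$ such that
$$0\le x_{n,t}\le\bar r_n,\qquad\|x_n\|=r_n.$$
Its total $s=d+\sum_nx_n$ is called a *feasible profile*. Load $n$ *charges* at $t$ if $x_{n,t}>0$. Rates are real unless the schedule is called integral. The model of [1] is the integral case with $I_n=\mathcal T$ for all $n$.

*Remark 1:* Each $d_t>0$ is a load with window $\{t\}$ whose demand and maximum rate both equal $d_t$. We use this convention except in Section IV-D.

The *laxity* of load $n$ is $\ell_n=|I_n|-r_n/\bar r_n$. The least energy that the load can receive in a set $S$ is
$$g_n(S)=\bar r_n\,(|I_n\cap S|-\ell_n)^+.$$
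This function is non-decreasing and supermodular. The *valley-filling profile* $v$ of a set of loads is the unique feasible profile minimizing $\sum_ts_t^2$. The following facts are known [2]–[4], [17]. We include their short proofs.

*Lemma 3:* Let $G=\sum_ng_n$.

(a) A schedule with total $s$ attains $v$ if and only if
$$t,u\in I_n,\quad x_{n,t}>0,\quad x_{n,u}<\bar r_n\quad\Longrightarrow\quad s_t\le s_u.\tag{1}$$
In that case $x_n(U)=g_n(U)$ for every set $U=\{t:v_t>y\}$ with $y\ge 0$.

(b) $v\prec_ws$ for every feasible $s$.

(c) The peak of $v$ is at most $y$ if and only if $G(S)\le y|S|$ for all finite $S$.

(d) Adding loads does not decrease any entry of $v$.

*Proof:* Condition (1) is the first-order optimality condition of the convex program. Under (1), a load that charges in $U$ runs at full rate on $I_n\setminus U$. This proves (a). Consequently,
$$\sum_t(v_t-y)^+=G(U)-y|U|\le s(U)-y|U|\le\sum_t(s_t-y)^+,$$
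which gives (b) and the "if" part of (c). The converse follows from $G(S)\le v(S)$.

For (d), let primes refer to the larger set of loads. If $v'_t<v_t$, take $y=v'_t$. Then $D=U\setminus U'$ is nonempty, and
$$\begin{aligned}y|D|<v(D)&\le G(U)-G(U\cap U')\le G(U\cup U')-G(U')\\&\le G'(U\cup U')-G'(U')\le v'(D)\le y|D|,\end{aligned}$$
a contradiction. ∎

Given $\varepsilon$ and $C$, the *multiscale smoothing problem* asks for a feasible profile $\hat s$ such that
$$\hat s\le(1+\varepsilon)v\qquad\text{and}\qquad\hat s\trianglelefteq Cs\ \text{ for every feasible }s.\tag{2}$$
By Lemma 3(b), the first condition retains optimality in the ordinary majorization order up to the factor $1+\varepsilon$. Let $C(\varepsilon)$ be the infimum of the factors $C$ for which (2) is solvable in every instance.

## IV. Analysis of the Multiscale Smoothing Problem

We first state the existence theorem and prepare two tools. We then give the algorithm and prove its guarantees. The last two subsections treat the lower bound and the applications.

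### A. Existence of Solution

*Theorem 4.1:* For every instance and every integer $\beta\ge2$, problem (2) has a solution with
$$\varepsilon=50\beta^{1-\beta},\qquad C=900\beta.$$
If the data are integral, there is also an integral schedule whose total $\tilde s$ satisfies $\tilde s_t\le\lceil(1+\varepsilon)v_t\rceil$ for all $t$, and $\tilde s\trianglelefteq Cs$ for the total $s$ of every integral schedule. For rational data, the schedules can be computed in time polynomial in $T$, $\beta$, and the input size.

The first tool keeps every initial segment of a list of loads close to its own optimum. Consider any list of loads $1,2,\dots$, and let $v^k$ be the valley-filling profile of the first $k$, with $v^0=0$. Fix a schedule attaining $v^n$. The *label* $\theta_n>0$ is the largest value of $v^n$ at a slot where load $n$ charges in this schedule. For $j\in\mathbb Z$, *class $j$* consists of the loads with $2^{j-1}<\theta_n\le2^j$.

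*Lemma 4:* (a) The valley-filling profile of class $j$ alone has peak at most $2^j$.

(b) Let profiles $x'_n\le\bar r_n$ be supported in $I_n$, and suppose that their sum over each class $j$ has peak at most $\Gamma2^j$. Then $\sum_{n\le k}x'_n\le(4\Gamma+1)v^k$ for every $k$.

*Proof:* Fix $y\ge0$ and a finite set $S$. Put $U_k=\{t:v^k_t>y\}$ and $G_k=\sum_{n\le k}g_n$. By Lemma 3, $U_{k-1}\subseteq U_k$, and every finite $X\supseteq U_k$ satisfies
$$G_k(X)-G_k(U_k)\le v^k(X\setminus U_k)\le y|X\setminus U_k|.\tag{3}$$
We claim that
$$\sum_{n\le k}\big[g_n(U_n\cup S)-g_n(U_n)\big]\le y|S|.\tag{4}$$
Define $\Phi_k=y|S\cap U_k|+G_k(U_k\cup S)-G_k(U_k)$. Then $\Phi_0=0$, and $\Phi_k\le y|S|$ by (3). Let $X=(U_{k-1}\cup S)\cap U_k$. By (3) and by supermodularity, respectively,
$$\begin{aligned}G_{k-1}(X)-G_{k-1}(U_{k-1})&\le y|S\cap U_k|-y|S\cap U_{k-1}|,\\G_{k-1}(U_{k-1}\cup S)-G_{k-1}(X)&\le G_{k-1}(U_k\cup S)-G_{k-1}(U_k).\end{aligned}$$
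Adding these gives $g_k(U_k\cup S)-g_k(U_k)\le\Phi_k-\Phi_{k-1}$, and (4) follows.

All terms in (4) are non-negative. By Lemma 3(a), $g_n(U_n)>0$ exactly when $\theta_n>y$. If $\theta_n\le y$, the $n$th term is therefore at least $g_n(S)$. Taking $y=2^j$ and applying Lemma 3(c) proves (a).

For (b), take $y=v^k_t$ and $S=\{t\}$, so that $t\notin U_n$ for $n\le k$. If $t\in I_n$ and $\theta_n>y$, the $n$th term of (4) equals $\bar r_n$. These loads thus contribute at most $y$ at slot $t$. The loads with $\theta_n\le y$ lie in classes with $2^j<2y$, and contribute at most $4\Gamma y$. ∎

Call a load *tight* if $\ell_n\le|I_n|/(2\beta)$, and *loose* otherwise. Put $\delta=2\beta^{-\beta}\le1/2$. To *inflate* a tight load is to raise its demand so that its laxity becomes $\delta\ell_n$. The second tool says that tight loads can give up nearly all their laxity at a moderate cost. It is a version, for arbitrary rates, of the lower bounds on machine numbers in [13]–[15].

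*Lemma 5:* If the valley-filling profile of a set of tight loads has peak at most $y$, then that of the inflated loads has peak at most $4(\beta+1)y$.

*Proof:* Fix $S$ and put $a_n=|I_n\cap S|$. The energy that the inflated load $n$ must receive in $S$ is zero if $a_n\le\delta\ell_n$, and at most $\bar r_na_n$ otherwise.

In the latter case, assign to $n$ the least $\mu\in\{1,\beta,\dots,\beta^\beta\}$ with $\mu a_n\ge2\ell_n$. Then $\mu a_n\le|I_n|$. This is clear for $\mu=1$, and otherwise $\mu a_n<2\beta\ell_n\le|I_n|$. Lemma 1(b) gives $g_n(S^\mu)\ge\bar r_n\mu a_n/2$. Summing over the loads assigned to $\mu$,
$$\sum_n\bar r_na_n\le\frac2\mu\,y\,|S^\mu|\le4y|S|.$$
There are $\beta+1$ values of $\mu$, so Lemma 3(c) completes the proof. ∎

### B. Solution Algorithm

The inflated profiles serve as ceilings. Each tight load moves a small part of its valley-filling charge in order to fit under its ceiling. The loose loads then fill the resulting valleys.

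---

**Algorithm 1** Multiscale Smoothing

**Input:** The loads and an integer $\beta\ge2$.
**Output:** A schedule $(\hat x_n)$ with total $\hat s$.

1. Compute a schedule $(x^*_n)$ attaining the valley-filling profile $v$ of all loads.
2. List the tight loads by non-increasing window length. Compute the profiles $v^k$, the labels, and the classes of this list.
3. Inflate the tight loads and valley-fill each class separately, obtaining profiles $x'_n$.
4. For each tight load, set $\hat x_n=\min\{x_n^*,x'_n\}+\eta_n(x'_n-x^*_n)^+$, where $\eta_n\ge0$ is the least number giving $\|\hat x_n\|=r_n$.
5. Valley-fill the loose loads over the fixed base load $b=\sum_{n\text{ tight}}\hat x_n$.

---

From now on, $v^k$ and sums over $n\le k$ refer to the list of Step 2. Put $\kappa=16\beta+17$.

*Proposition 1:* Algorithm 1 returns a schedule with $\hat s\le(1+50\beta^{1-\beta})v$ and
$$\sum_{n\le k}\hat x_n\le\kappa v^k\quad\text{for all }k.\tag{5}$$

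*Proof:* Lemmas 4 and 5 give $\sum_{n\le k}x'_n\le\kappa v^k$, and $v^k\le v$ by Lemma 3(d).

For a tight load, let $a=\|(x^*_n-x'_n)^+\|$. Since $x^*_n\le\bar r_n$, we have $a\le\delta\bar r_n\ell_n$. Moreover, $\|(x'_n-x^*_n)^+\|=a+(1-\delta)\bar r_n\ell_n$. Thus $\eta_n=0$ if $a=0$, and otherwise
$$\eta_n=\frac{a}{a+(1-\delta)\bar r_n\ell_n}\le\delta.$$
It follows that $\hat x_n\le x'_n$, which gives feasibility and (5). It also follows that $\hat x_n\le x^*_n+\delta x'_n$. Hence
$$b\le b':=\sum_{n\text{ tight}}x^*_n+\delta\kappa v.$$

Over the base load $b'$, the loose profiles $x^*_n$ produce the total $(1+\delta\kappa)v$. They satisfy (1), since scaling preserves the order of the entries of $v$. This total is therefore the valley-filling profile over $b'$. Now $b'$ arises from $b$ by adding one-slot loads, so Lemma 3(d) gives $\hat s\le(1+\delta\kappa)v$. Finally, $\delta\kappa\le50\beta^{1-\beta}$. ∎

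### C. Flatness at All Time Scales

Fix a competing schedule $(x_n)$ with total $s$, and a list $\lambda=(p_1,\dots,p_c)$. Let intervals $P_1,\dots,P_c$ with union $Z$ attain $V=M_\lambda(s)$. Let $m_i$ be the energy of $s$ covered by $P_i$ and by no other $P_{i'}$. Then $\sum_im_i\le V$.

Every interval $Q$ of length $p_i$ has $s(Q\setminus Z)\le m_i$, since otherwise replacing $P_i$ by $Q$ would cover more energy. Choose any numbers $\rho_i>m_i/p_i$. Then
$$s(J\setminus Z)\le\rho_i(|J|+p_i)\quad\text{for every interval }J.\tag{6}$$

Call a load *$i$-long* if $|I_n|>p_i/2$. The $i$-long tight loads form an initial segment of the list. Denote its length by $k_i$. The next lemma bounds all these segments with one common error term.

*Lemma 6:* There is a profile $\zeta$ with $\|\zeta\|\le3V$ such that $v^{k_i}_t\le12\rho_i+\zeta_t$ for all $i$ and $t$.

*Proof:* Let $j(i)=\lceil\log_2\rho_i\rceil$, and let $j$ range over the integers from $j_0=\min_ij(i)$ to $j_1=\max_ij(i)$. Put $n_j=\max\{k_i:j(i)\le j\}$ and $n_{j_0-1}=0$. Define
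$$E_j(y)=\sum_t(v^{n_j}_t-y)^+,\qquad V_j=\sum_{n_{j-1}<n\le n_j}x_n(Z),\qquad y_j=6\cdot2^j.$$
We use the same formulas for $E_{j_0-1}$, which vanishes on $y\ge0$, and for $y_{j_0-1}$. Note that $\sum_jV_j\le V$.

Suppose $n_j>n_{j-1}$. Then $n_j=k_i$ for some $i$ with $j(i)=j$. Apply Lemma 2 with $p=p_i$ to each $x_n$ with $n_{j-1}<n\le n_j$. The resulting charging profiles are feasible. By linearity, their sum has two parts. The part coming from $Z$ has energy $V_j$. The part coming from outside $Z$ has peak at most $2m_i/p_i\le2^{j+1}$.

Adding both parts to $v^{n_{j-1}}$ gives a feasible profile of the first $n_j$ loads. By Lemma 3(b),
$$E_j(y_j)\le V_j+E_{j-1}(y_j-2^{j+1}).$$
This also holds, trivially, if $n_j=n_{j-1}$. Since $y_j-2^{j+1}=\frac23y_{j-1}+\frac13y_j$ and $E_{j-1}$ is convex,
$$E_j(y_j)-E_{j-1}(y_j)\le V_j+\tfrac23\big[E_{j-1}(y_{j-1})-E_{j-1}(y_j)\big].\tag{7}$$

Now set
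$$\zeta_t=\sum_j\big[(v^{n_j}_t-y_j)^+-(v^{n_{j-1}}_t-y_j)^+\big].$$
The left sides of (7) sum to $\|\zeta\|$. The brackets on the right sum to $\|\zeta\|-E_{j_1}(y_{j_1})\le\|\zeta\|$. Hence $\|\zeta\|\le V+\frac23\|\zeta\|$, that is, $\|\zeta\|\le3V$.

The $j$th term of $\zeta_t$ is the length of the part of the segment $[v^{n_{j-1}}_t,v^{n_j}_t]$ above $y_j$. For $j\le j(i)$, this is at least the length of the part above $y_{j(i)}$. Therefore $\zeta_t\ge(v^{n_{j(i)}}_t-y_{j(i)})^+$. The claim follows from $k_i\le n_{j(i)}$ and $y_{j(i)}\le12\rho_i$. ∎

*Proposition 2:* $M_\lambda(\hat s)\le(568\beta+567)V$.

*Proof:* Let $f_n=x_n(Z)/r_n\in[0,1]$, and define
$$\xi=\kappa\zeta+\sum_nf_n\hat x_n,$$
where the sum is over all loads. Then $\|\xi\|\le(3\kappa+1)V$.

*Step 1: a local estimate.* Fix $i$, an interval $J$, and a set $S\subseteq J$. Suppose that every $i$-long loose load that charges in $S$ under $\hat x$ has its window inside $J$. We claim that
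$$\hat s(S)\le\xi(S)+\rho_i\big(12\kappa|S|+|J|+2p_i\big).\tag{8}$$

By (5) and Lemma 6, the $i$-long tight loads contribute at most $12\kappa\rho_i|S|+\kappa\zeta(S)$. Every other load charging in $S$ has its window inside the interval $J'$ obtained by extending $J$ by $\lfloor p_i/2\rfloor$ slots on each side. For such a load,
$$\hat x_n(S)\le f_n\hat x_n(S)+(1-f_n)r_n=f_n\hat x_n(S)+x_n(J'\setminus Z).$$
Summing over these loads and applying (6) to $J'$ proves (8).

*Step 2: ordinary slots.* Take any intervals $Q_i$ of lengths $p_i$, and put $Q'_i=Q_i\setminus\bigcup_{i'<i}Q_{i'}$. Let $\Lambda=24\kappa+40\beta$. Call $t\in Q'_i$ *high* if $\hat s_t>\Lambda\rho_i$ and some $i$-long loose load charges at $t$.

Apply (8) with $J=Q_i$ to the slots of $Q'_i$ at which no $i$-long loose load charges. Each remaining slot of $Q_i'$ that is not high carries at most $\Lambda\rho_i$. Since $12\kappa\le\Lambda$, the slots of $Q'_i$ that are not high carry in total at most
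$$\xi(Q'_i)+(\Lambda+3)\rho_ip_i.\tag{9}$$

*Step 3: high slots.* For $y>0$, let $H(y)=\{u:\hat s_u\ge y\}$. Let $\Omega(y)$ be the union of $H(y)$ and the windows of all loose loads that charge in $H(y)$. Such a load runs below its maximum rate in at least $\ell_n>|I_n|/(2\beta)$ slots of its window. By (1), applied to Step 5 of the algorithm, all these slots belong to $H(y)$.

Let $t\in Q'_i$ be high and put $y=\hat s_t$. Let $J_t$ be the maximal interval of $\Omega(y)$ containing $t$, and let $S_t=J_t\cap H(y)$. The interval $J_t$ is a union of windows as above and of single points of $H(y)$. Lemma 1(a) with $\mu=2\beta$ gives $|J_t|\le4\beta|S_t|$.

Also $p_i<2|J_t|$, because $J_t$ contains the window of an $i$-long load. Every loose load charging in $S_t$ has its window inside $J_t$. So (8) applies and yields
$$\hat s(S_t)\le\xi(S_t)+(12\kappa+20\beta)\rho_i|S_t|\le\xi(S_t)+\tfrac12y|S_t|\le\xi(S_t)+\tfrac12\hat s(S_t).$$
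Thus $\hat s(S_t)\le2\xi(S_t)$.

Both $H(y)$ and $\Omega(y)$ shrink as $y$ grows. Hence any two of the sets $S_t$ are nested or disjoint. The maximal ones are disjoint and cover all high slots. The high slots therefore carry at most $2\|\xi\|$.

*Step 4: conclusion.* Together with (9), this gives
$$\hat s\Big(\bigcup_iQ_i\Big)\le3\|\xi\|+(\Lambda+3)\sum_i\rho_ip_i.$$
Insert the bound on $\|\xi\|$ and let each $\rho_i$ decrease to $m_i/p_i$. The result is $(33\kappa+40\beta+6)V=(568\beta+567)V$. ∎

*Proof of Theorem 4.1:* Propositions 1 and 2 give (2). The algorithm solves $O(N+T)$ convex quadratic programs in a constant number of stages, and each is solvable exactly in polynomial time [18].

For integral data, view the schedule as a flow. A source sends $r_n$ to load $n$, which sends $\hat x_{n,t}$ to slot $t$. Slot $t$ sends $\hat s_t$ to the $t$th node of a path, whose arcs carry the cumulative sums of $\hat s$. By the integrality theorem for network flows, there is an integral flow in which each arc value is rounded up or down.

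This flow is an integral schedule. Its total satisfies $\tilde s_t\le\lceil\hat s_t\rceil$, and $\tilde s(Q)\le\hat s(Q)+2$ for every interval $Q$. A union of $c$ intervals is a disjoint union of at most $c$ intervals, so
$$M_\lambda(\tilde s)\le\min\{M_\lambda(\hat s)+2c,\ \|s\|\}.$$
An integral $s$ has $M_\lambda(s)\ge\min\{c,\|s\|\}$. Rounding therefore adds at most 2 to the factor, and $568\beta+569\le900\beta$. ∎

*Remark 2:* A small constant is available for moving averages if the first condition of (2) is dropped and rates are real. List all loads by non-increasing window length and valley-fill each class separately, without inflation. The total $\check s$ satisfies $A_p\check s\prec_w12A_ps$ for every $p$ and every feasible $s$.

Indeed, by Lemma 4 the $k$ loads with $|I_n|>p/2$ contribute at most $5v^k$. Lemmas 2 and 3(b) give $\sigma_m(A_pv^k)\le\sigma_m(v^k)\le2\sigma_m(A_ps)$. Any other load that meets an interval of length $p$ lies within two translates of that interval, by offsets depending only on $p$. These loads add at most $2\sigma_m(A_ps)$.

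### D. Valley-filling Behavior

The trade-off in Theorem 4.1 has the optimal order, even if closeness to valley filling is required only for the peak.

*Theorem 4.2:* For every $k\ge2$, there is an integral instance with $T=k(k+1)^k$ and $k$ unit-rate loads, all arriving in slot 1, with the following property. If a feasible $\hat s$ has peak at most $1+(k+1)^{-k}$ times that of $v$, then
$$M_{(k)}(\hat s)\ge\frac{k-1}2\,M_{(k)}(s)$$
for the total $s$ of some integral schedule.

*Proof:* Call a slot a spike if it is a multiple of $k$ larger than $k$. The base load is $k$ at spikes and zero elsewhere. Let $L_n=k(k+1)^n$. Load $n\in\{1,\dots,k\}$ has window $[1,L_n]$, and its demand is the number of non-spike slots in that window.

The window contains $L_n/k-1\ge L_{n-1}$ spikes, so load $n$ fits into $(L_{n-1},L_n]$. Scheduling each load there gives at most one flexible unit per slot. Hence $M_{(k)}(s)\le2k$.

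The schedule that avoids all spikes has peak $k$, which is the least possible. Thus $\hat s$ places at most $k(k+1)^{-k}$ flexible energy on each of fewer than $T/k$ spikes, and at most $k$ on all spikes together. The total shortfall from full rate on non-spike slots is then at most $k$. The first $k$ slots are non-spike slots and lie in every window, so they carry at least $k^2-k$. ∎

*Corollary 1:* As $\varepsilon\to0$,
$$C(\varepsilon)=\Theta\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$
Moreover, the least $C$ such that $v\trianglelefteq Cs$ for all feasible $s$ in all instances with $T$ slots is $\Theta(\log T/\log\log T)$.

*Proof:* For the first claim, take the least $\beta$ with $50\beta^{1-\beta}\le\varepsilon$ in Theorem 4.1, and the largest $k$ with $(k+1)^{-k}\ge\varepsilon$ in Theorem 4.2.

Theorem 4.2 with $\hat s=v$, padded with empty slots, gives the second lower bound. For the upper bound, take $\hat s$ from the first claim with $\varepsilon=1/T$. Since $\|\hat s\|=\|v\|=\|s\|$,
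$$\|(v-\hat s)^+\|=\|(\hat s-v)^+\|\le\|s\|/T\le M_\lambda(s).$$
Hence $M_\lambda(v)\le M_\lambda(\hat s)+M_\lambda(s)$. ∎

*Remark 3:* Unequal windows are essential to this loss. If all flexible loads have window $\mathcal T$, as in [1], then (1) implies $v_t-d_t\le\min_{u\in\mathcal T}v_u\le\|s\|/T$. Thus $v_t\le s_t+\frac1T\sum_{|o|<T}s_{t+o}$, and so $v\trianglelefteq3s$.

### E. Prices That Couple Time Slots

A *filter* is a nonzero profile $\varphi$, acting by convolution. It is log-concave if its support has no gaps and $\varphi_t^2\ge\varphi_{t-1}\varphi_{t+1}$. Moving averages, exponential thermal responses, and Gaussian weights are examples.

A generation profile $e$ on $\mathcal T$ *serves $s$ with capacity $B\ge0$* if $s(Q)\le e(Q)+B$ for every interval $Q\subseteq\mathcal T$. This describes an ideal battery that starts full, with surplus generation discarded. Majorization for a single buffered stream appears in [19].

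*Theorem 4.3:* Let $\hat s\trianglelefteq Cs$, with both profiles supported in $\mathcal T$.

(a) For every log-concave filter, $\varphi*\hat s\prec_w24C\,(\varphi*s)$.

(b) If $e$ serves $s$ with capacity $B$, then some $\hat e\prec_wCe$ serves $\hat s$ with capacity $CB$.

*Proof:* (a) Fix $p$ and $m$. Put $W=pA_p$, $c=\lceil m/p\rceil$, and $q=\min\{m,p\}$. Let $\lambda$ consist of $c$ copies of $p$.

Sort any $m$ distinct intervals of length $p$ and distribute them cyclically into $p$ groups. This gives $q$ nonempty groups, each of at most $c$ disjoint intervals. Hence $\sigma_m(W\hat s)\le qM_\lambda(\hat s)$.

Conversely, in each of $q$ different tilings of $\mathbb Z$ by intervals of length $p$, at most $2c$ tiles cover a set attaining $M_\lambda(s)$. Since $2cq\le4m$, we get $qM_\lambda(s)\le4\sigma_m(Ws)$. Therefore $W\hat s\prec_w4C\,Ws$.

Now normalize $\max_t\varphi_t=1$, and let $p$ be the length of the interval $Q=\{t:\varphi_t\ge1/2\}$. On either side, $\varphi$ falls below $1/2$ within $p$ slots of a maximizer. By log-concavity, $\varphi\le2^{-|j|}$ on $Q+jp$. Since $\sum_{j\in\mathbb Z}2^{-|j|}=3$,
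$$\sigma_m(\varphi*\hat s)\le3\sigma_m(W\hat s)\le12C\sigma_m(Ws)\le24C\sigma_m(\varphi*s).$$

(b) Let $\hat e$ minimize $\sum_t\hat e_t^2$ among the profiles serving $\hat s$ with capacity $CB$. Call an interval binding if its constraint holds with equality. The union and the intersection of two overlapping binding intervals are binding.

Fix $y\ge0$ and let $U=\{t:\hat e_t>y\}$. Each $t\in U$ lies in a binding interval, since otherwise $\hat e_t$ could be lowered. The smallest such interval lies in $U$, since otherwise generation could be moved from $t$ to a lower slot within it. So $U$, if nonempty, is a disjoint union of some number $c$ of binding intervals.

By assumption, there is a union $U'\subseteq\mathcal T$ of at most $c$ disjoint intervals with $|U'|\le|U|$ and $\hat s(U)\le Cs(U')\le Ce(U')+cCB$. Thus
$$\sum_t(\hat e_t-y)^+=\hat s(U)-cCB-y|U|\le Ce(U')-y|U'|\le\sum_t(Ce_t-y)^+.\qquad∎$$

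In particular, consider a cost $F(s)=\sum_a\sum_tf_a((\varphi^a*s)_t)$, with log-concave filters $\varphi^a$ and convex non-decreasing functions $f_a$ vanishing at zero. The schedule of Theorem 4.1 satisfies $F(\hat s)\le F(24Cs)$ for every feasible $s$, although it is computed without knowledge of $F$.

Log-concavity cannot be weakened to unimodality, whichever schedule is used.

*Theorem 4.4:* Charging each load at the constant rate $r_n/|I_n|$ gives a total $\bar s$ with
$$\varphi*\bar s\prec_w4(1+\log_2T)(\varphi*s)$$
for every filter and every feasible $s$. Conversely, for $T=2\cdot4^k+1$ there are an instance and two unimodal filters such that every schedule has, for one of them, a filtered peak at least $k/14$ times the least possible.

*Proof:* The loads with $2^j\le|I_n|<2^{j+1}$ contribute to $\bar s$ at most four times a translate of $A_{2^{j+2}}s$. There are at most $1+\log_2T$ such groups. Averaging commutes with filtering and does not increase $\sigma_m$, which gives the upper bound.

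For the lower bound, center the horizon at zero and let $d=0$. Load $j\in\{1,\dots,k\}$ has unit rate, window $[-4^j,4^j]$, and demand $2^j$. Let $\varphi=\sum_{i=1}^k2^{-i}\mathbb 1_{[0,4^i]}$. The two filters are $\varphi$ and its mirror image. On window $j$ we have $\varphi_t+\varphi_{-t}\ge2^{-j}$. By symmetry, we may thus assume that the given schedule has $\sum_t\varphi_t\hat s_t\ge k/2$.

For the competitor, charge load $j$ at the slots $-4^j+a2^{j-1}$ with $0\le a<2^j$. We bound $\sum_t\varphi_{t+D}s_t$ for every shift $D$. Only loads with $4^j/2<D$ contribute. Let $j$ be the largest of them.

The loads before $j$ have total energy below $2^j$ and lie where $t+D>4^{j-1}$, so they contribute at most 2. For load $j$, the terms $i\ge j$ of $\varphi$ contribute at most 2. The terms $i<j$ contribute at most $\sum_{i<j}2^{-i}(4^i/2^{j-1}+1)\le3$. The filtered peak of the competitor is at most 7. ∎

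## V. Numerical Examples

The first example shows that approximation is unavoidable, even in the model of [1].

*Example 1:* Let $T=3$ and $d=0$, and take one load with window $\mathcal T$, demand 6, and maximum rate 3. Only the profile $(2,2,2)$ minimizes the peak, and it has $M_{(2)}=4$. The profile $(3,0,3)$ has $M_{(2)}=3$. Hence no feasible profile is least in the temporal order.

More generally, take $T=p+1$, demand $2(p+1)$, and maximum rate $p+1$. A profile within a factor $C$ of the flat one carries at least $2(p+1)-2C$ in its first $p$ slots. Charging only in the two end slots gives $M_{(p)}=p+1$. Thus $C\ge2(p+1)/(p+3)$, and no universal factor below 2 exists.

The second example illustrates the loss of valley filling.

*Example 2:* Take $k=3$ in Theorem 4.2. The deadlines are 12, 48, and 192, and the demands are 9, 33, and 129. The base load equals 3 at slots $6,9,\dots,192$. Table I compares valley filling with the schedule that serves the loads in disjoint periods. For general $k$, raising the peak by a fraction $1/k$ divides the $k$-slot peak by $k/2$.

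| Schedule | $M_{(1)}$ for $k=3$ | $M_{(3)}$ for $k=3$ | $M_{(1)}$ | $M_{(k)}$ |
|---|---|---|---|---|
| Valley filling | 3 | 9 | $k$ | $k^2$ |
| Disjoint periods | 4 | 6 | $k+1$ | $2k$ |

TABLE I

## VI. Conclusion and Future Work

We have studied flatness at all time scales for interruptible loads with arbitrary windows and maximum rates. Valley filling loses a factor $\Theta(\log T/\log\log T)$ in the worst case. Allowing a relative excess of $\varepsilon$ in each slot reduces this to $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, independently of the instance size. The same schedule serves all log-concave filters and all battery sizes in the sense of Theorem 4.3. No horizon-independent factor exists for unimodal filters.

The best constants remain open. For moving averages alone, with real rates and no slotwise requirement, the optimal factor lies between 2 and 12. In addition, Algorithm 1 needs all loads in advance, unlike the sequential rule of [1]. It remains to determine which guarantees across time scales are possible when loads are revealed only upon arrival.
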